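# Global convergence of hybrid conjugate gradient methods under the strong Wolfe line search is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid conjugate gradient methods combine known formulas, and their convergence is usually proved one method at a time. We show that no general test exists. Fix rational strong Wolfe parameters $0<\delta<\sigma<1/2$, and require convergence for every admissible choice of step-lengths. Consider hybrids that use polynomial sign tests to switch among three globally convergent formulas: Fletcher–Reeves, Dai–Yuan, and the IR formula of Abdullahi and Ahmad. In every dimension $n\ge2$, their global convergence is $\Pi^1_1$-complete, so it is undecidable and has no arithmetical characterization. The same holds for convergence on one fixed strictly convex quadratic. The hybrids used in the proof are scale invariant, have the sufficient descent property, and reduce to linear conjugate gradients on convex quadratics under exact line searches. For a class of continuous max–min formulas, not required to be scale invariant, global convergence is $\Pi^0_2$-complete. Each convergent formula in this class has a computable worst-case iteration bound, but no computable function eventually dominates all of these bounds.

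**Keywords:** Unconstrained optimization, hybrid conjugate gradient method, global convergence, sufficient descent, undecidability

## INTRODUCTION

Let $f:R^n\to R$ be continuously differentiable. A conjugate gradient (CG) method for the problem

$$\min\{f(x):x\in R^n\}\tag{1}$$

computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{3}$$

where $g_k=\nabla f(x_k)$. The step-length $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{4}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{5}$$

Throughout, $\delta$ and $\sigma$ are fixed rational numbers with $0<\delta<\sigma<1/2$. Table 1 lists the formulas that we combine, with $y_{k-1}=g_k-g_{k-1}$. Each gives a globally convergent method.

**Table 1** Three globally convergent formulas

| $\beta_k$ | Method | References |
|---|---|---|
| $\dfrac{\lVert g_k\rVert^2}{\lVert g_{k-1}\rVert^2}$ | Fletcher–Reeves (FR) | Fletcher and Reeves (1964), Al-Baali (1985) |
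| $\dfrac{\lVert g_k\rVert^2}{d_{k-1}^Ty_{k-1}}$ | Dai–Yuan (DY) | Dai and Yuan (1999) |
| $\dfrac{\lVert g_k\rVert^2-\max\{0,\frac{\lVert g_k\rVert}{\lVert g_{k-1}\rVert}g_k^Tg_{k-1}\}}{\max\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^Ty_{k-1}\}}$ | IR | Abdullahi and Ahmad (2017) |

Hybrid methods go back to Touati-Ahmed and Storey (1990). Later examples include those of Hu and Storey (1991), Dai and Yuan (2001) and Jian et al. (2015). The IR formula is itself a hybrid, in which two sign tests select one of four formulas. Its convergence proof rests on the case $\eta=0$ of the inequality

$$0\le\beta_k\le(1+\eta)\frac{g_k^Td_k}{g_{k-1}^Td_{k-1}}.\tag{6}$$

Behind these works lies the question of which combinations of formulas converge. General sufficient conditions were given by Gilbert and Nocedal (1992), Dai et al. (2000) and Dai (2011). Particular CG and quasi-Newton methods were shown to fail by Powell (1984), Mascarenhas (2014), Diao (2026) and Liu et al. (2026). One may hope that the two lines of work will meet in a checkable necessary and sufficient condition.

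We prove that this is impossible for hybrids in general, and we determine the exact difficulty of the problem. When $\eta=0$, every descent method satisfying Eq. (6) converges. For every rational $\eta\in(0,1]$ and every $n\ge2$, the following hold among methods satisfying Eq. (6).

1. For hybrids that switch among FR, DY and IR by polynomial sign tests, global convergence in $R^n$ is $\Pi^1_1$-complete (Theorem 1).
2. For continuous max–min formulas, with no requirement of scale invariance, it is $\Pi^0_2$-complete (Theorem 2).

A $\Pi^0_2$-complete problem is equivalent, under computable reductions, to deciding whether a Turing machine halts on every input. A $\Pi^1_1$-complete problem is equivalent to deciding whether a primitive recursive tree of finite sequences of natural numbers has no infinite branch. Such a problem is not *arithmetical*: it cannot be expressed by placing finitely many integer quantifiers before a decidable condition. See Rogers (1967) for these facts.

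The closest earlier results concern other dynamical systems. Conway (1972) and Kurtz and Simon (2007) proved undecidability for generalized Collatz maps, and Blondel et al. (2001) and Ben-Amram (2015) did so for piecewise affine maps. Harel (1986) related fair termination to $\Pi^1_1$-completeness. We borrow from these works, and from Minsky (1967), the machinery on the logical side. In the results on maps, the map is designed freely. In Theorem 1 the update formulas and the objective are fixed, and only the switching test is designed. The new point is that a CG direction carries two usable registers, its descent ratio and its angle with the gradient. The term $\|d_{k-1}\|^2$ in the IR denominator provides a way to reset the angle. To our knowledge, no undecidability result for the convergence of CG methods was previously available.

Section 2 constructs the methods and proves sufficient descent. Section 3 proves the two theorems. Section 4 gives their consequences.

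## ALGORITHM AND ITS SUFFICIENT DESCENT PROPERTY

Fix a rational $\eta\in(0,1]$. We use the notation

$$h_k=-g_k^Td_k,\qquad q_k=\frac{h_k}{\|g_k\|^2},\qquad P_k=\frac{\|d_k\|^2}{h_k^2},\qquad Z_k=\|g_k\|^2P_k,$$

$$l_k=-\frac{g_k^Td_{k-1}}{h_{k-1}},\qquad \rho_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \tau_k=\frac{\beta_kh_{k-1}}{h_k}.$$

Thus $1/Z_k$ is the squared cosine of the angle between $d_k$ and $-g_k$. Eq. (5) says that $|l_k|\le\sigma$, and Eq. (6) says that $0\le\tau_k\le1+\eta$.

The *data* of iteration $k$ are the six inner products of $g_k,g_{k-1},d_{k-1}$. They determine $q_{k-1},Z_{k-1},l_k$ and $\rho_k$. We study two classes of formulas.

A **switching hybrid** is a partition of $R^6$ into three sets, each given by a Boolean combination of sign conditions on integer polynomials. It uses FR, DY or IR according to the set that contains the data.

A **max–min hybrid** is a formula

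$$\beta_k=\frac{\tau\|g_k\|^2}{\tau g_k^Td_{k-1}-g_{k-1}^Td_{k-1}},\tag{7}$$

where $\tau$ is built from the data and real algebraic constants by arithmetic operations, square roots, max and min. We require $\tau$ to be defined, with values in $[0,1+\eta]$, for all triples of vectors with $g_k\ne0$, $h_{k-1}>0$ and $|l_k|\le\sigma$. The formula is then continuous on that set. DY and IR can be written in this form.

By the theorem of Tarski (1951), quantifiers over real variables can be eliminated effectively from polynomial conditions. In particular, the requirement on $\tau$ is decidable.

**Algorithm 1**

1. Choose $x_0\in R^n$. Set $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
2. Choose any $\alpha_k>0$ satisfying Eq. (4) and Eq. (5), and compute $x_{k+1}$ by Eq. (2).
3. Increase $k$ by one. Stop if $g_k=0$.
4. Compute $\beta_k$ from the hybrid and $d_k$ from Eq. (3). Return to step 2.

An infinite sequence generated by Algorithm 1 is called a *run*.

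**Lemma 1.** *For both classes, $q_k$ lies between two positive constants that depend only on $\sigma$. Moreover, $q_k=1/(1-\tau_kl_k)$ and*

$$P_k=\tau_k^2P_{k-1}+\frac{1-\tau_k^2l_k^2}{\|g_k\|^2},\qquad Z_k=\rho_k\tau_k^2Z_{k-1}+1-\tau_k^2l_k^2.\tag{8}$$

*The DY and FR formulas give, respectively,*

$$q_k=q_k^{DY}:=\frac1{1-l_k},\quad\tau_k=1;\qquad\qquad q_k=q_k^{FR}:=1+l_kq_{k-1},\quad\tau_k=\frac{q_{k-1}}{q_k}.\tag{9}$$

*The IR formula gives $0\le\tau_k\le1$, and Eq. (7) gives $\tau_k=\tau$.*

**Proof.** We argue by induction from $q_0=1$. We have

$$h_k=\|g_k\|^2+\beta_kl_kh_{k-1},\qquad d_{k-1}^Ty_{k-1}=(1-l_k)h_{k-1}>0.$$

Substitution gives Eq. (9). By the Cauchy–Schwarz inequality, $\beta_k^{IR}=\theta\beta_k^{DY}$ with $0\le\theta\le1$. For IR, therefore, $q_k$ lies between $1$ and $q_k^{DY}$, and $\tau_k=\theta/(1-(1-\theta)l_k)\in[0,1]$. All three formulas preserve the bounds

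$$\frac{1-2\sigma}{1-\sigma}\le q_k\le\frac1{1-\sigma}.$$

Eq. (7) gives $\tau_k=\tau$ and $q_k=1/(1-\tau l_k)$, which lies in $[1/(1+2\sigma),\,1/(1-2\sigma)]$.

In every case, dividing the formula for $h_k$ by $h_k$ gives $1/q_k=1-\tau_kl_k$. Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2h_k-\|g_k\|^2.$$

Division by $h_k^2$ yields Eq. (8). ∎

### The machines to be simulated

A *machine* has finitely many labels, a modulus $M\ge1$, and finitely many instructions $\iota=(i,e,i',m)$. Here $i,i'$ are labels, $e$ is a residue modulo $M$, and $m\ge M$ is an integer such that $M$ divides $me$. A *configuration* is a pair $(i,N)$ with $N$ a positive integer. If $N\equiv e\pmod M$, the instruction $\iota$ permits the transition

$$(i,N)\longrightarrow(i',\,N+mN/M).\tag{10}$$

Thus $N$ at least doubles. Several instructions, or none, may apply to a configuration. Some instructions are *marked*, and a computation is *fair* if it uses marked instructions infinitely often.

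The next lemma is a form of known results (Harel, 1986; Kurtz and Simon, 2007). We include a proof because the initial configuration must be arbitrary.

**Lemma 2.**

*(a) From a primitive recursive tree $T$ one can compute a machine with a label $i_0$ and the following property. If $T$ has an infinite branch, there is a fair computation from $(i_0,N)$ for every $N$. Otherwise there is no fair computation from any configuration.*

*(b) From a Turing machine one can compute a machine, with all instructions marked, that has an infinite computation if and only if the Turing machine fails to halt on some input.*

**Proof.** Consider a program with counters $v_1,\dots,v_r$, increments, conditional decrements and nondeterministic jumps. Let $p_1,\dots,p_r$ be distinct primes with product $M$. Read $v_j$ as the exponent of $p_j$ in $N$. Zero tests then depend only on $N$ modulo $M$, and each operation multiplies $N$ by $p_j$, $1/p_j$ or $1$. Multiply also by $2M+1$, which changes no counter. The total factor has the form $1+m/M$ required in Eq. (10). It therefore suffices to describe counter programs.

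(a) One counter stores a finite sequence under a computable bijective coding. At $i_0$ it is set to the empty sequence. The main loop clears the other counters, guesses a number by repeated nondeterministic increments, and appends that number to the sequence. It stops if the result is not in $T$. Otherwise it returns to its beginning, and only this return is marked. An infinite branch gives a fair computation. Conversely, a fair computation from any configuration executes the whole loop infinitely often, and so builds an infinite branch.

(b) Two counters store an input $v$ and a time $t$. The main loop clears the other counters, increments $t$, and stops if the Turing machine halts on $v$ within $t$ steps. This test is primitive recursive. It can therefore be implemented, preserving $v$ and $t$, by nested loops that each count down a counter which the loop body does not otherwise change (Meyer and Ritchie, 1967). By induction on the nesting depth, such code terminates from every configuration. Hence every infinite computation executes the main loop infinitely often, eventually with a fixed $v$. This is possible exactly when the Turing machine does not halt on $v$. ∎

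We split each instruction into small moves on two real variables $c$ and $a$. The control states are $U(i,e)$, for each label and residue, and $D(\iota),D'(\iota)$, for each instruction.

**Table 2** The moves, where $\iota=(i,e,i',m)$

| Move | Change of state | Guard | New $c$ | New $a$ |
|---|---|---|---|---|
| Count | $U(i,e)\to U(i,e+1)$, any $i,e$ | $c<a$ | $c+1$ | $a$ |
| Choose | $U(i,e)\to D(\iota)$ | $-\frac1{10}<c-a<\frac1{10}$ | $c$ | $a$ |
| Charge | $D(\iota)\to D'(\iota)$ | $c>\frac12$ | $c$ | $a+m/M$ |
| Lower | $D'(\iota)\to D(\iota)$ | none | $c-1$ | $a$ |
| Finish, $\iota$ marked | $D(\iota)\to U(i',0)$ | $-\frac1{10}<c<\frac1{10}$ | $0$ | $a$ |
| Finish, $\iota$ unmarked | $D(\iota)\to U(i',0)$ | $0<c<\frac1{10}$ | $2c$ | $a$ |

Starting from $U(i,0)$ with $c\approx0$ and $a\approx N$, the transition in Eq. (10) is carried out by $N$ Counts, one Choose, $N$ pairs of Charge and Lower, and one Finish. This takes $3N+2$ moves.

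Let $\Lambda>1$. A *trace* is an infinite sequence of moves such that:

- each guard holds when its move is made, and $a\to\infty$;
- the new values of $c$ and $a$ equal those of Table 2 plus errors $\varepsilon$ and $\varepsilon'$, both of size $O(\Lambda^{-a/4})$.

The trace is *one-sided* if $\varepsilon>0$ at every move.

**Lemma 3.** *If a trace exists, the machine has an infinite computation. If a one-sided trace exists, it has a fair computation.*

**Proof.** Eventually all errors are smaller than $1/4$. Each Count then lowers $a-c$ by at least $1/2$, and each pair of Charge and Lower decreases $c$ by at least $1/2$. By the guards, there are infinitely many Finish moves. They divide the trace into rounds.

Let round $j$ begin with $a=b_j$ and $c=\zeta_j$. Then $b_j\to\infty$ and $|\zeta_j|\le1/5+o(1)$. Consider the first $\lfloor4b_j\rfloor$ moves of the round, or all of them if there are fewer. For large $j$, induction shows that $a\ge b_j-1$ during these moves and that their errors total $O(b_j\Lambda^{-b_j/4})=o(1)$. The guards then allow at most $b_j+2$ Counts, and no more Charges than Counts. So the round has at most $3b_j+8$ moves, and the error estimate covers all of it.

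Let the round contain $N_j$ Counts and $N_j'$ Charges, and let it choose $\iota=(i,e,i',m)$. The control states ensure that $N_j\equiv e\pmod M$. The guards of Choose and Finish give

$$|b_j-N_j|\le\tfrac3{10}+o(1),\qquad|N_j-N_j'|\le\tfrac3{10}+o(1).$$

Hence $N_j'=N_j$ for large $j$, and $b_{j+1}=b_j+mN_j/M+o(1)$. Consequently

$$|N_{j+1}-N_j-mN_j/M|\le\tfrac35+o(1).$$

The left side is an integer, so it vanishes for large $j$. The late rounds therefore form an infinite computation.

Suppose that the trace is one-sided and that all late instructions are unmarked. Let $c_j^*$ be the value of $c$ just before the Finish of round $j$. Since $N'_{j+1}=N_{j+1}$ and all errors $\varepsilon$ are positive, $c^*_{j+1}>2c^*_j$ for large $j$. This contradicts the guard $0<c_j^*<1/10$. ∎

### The switching hybrid of a machine

Put $l_*=(\delta+\sigma)/2$ and $q_*=1/(1-l_*)$. Fix a rational $\Gamma>1$ so close to $1$ that $\Gamma^2\le1+\eta$, $l_*/\Gamma>\delta$, and

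$$1-\frac1{q'}\in(\delta,\sigma),\qquad\frac{q'-1}{q}\in(\delta,\sigma)\qquad\text{for all }q,q'\in[q_*,\Gamma^2q_*].\tag{11}$$

This is possible because both expressions equal $l_*$ at $q=q'=q_*$.

Given a machine, assign distinct integers $\nu(s)\ge0$ to its control states so that $\nu(D(\iota))=\nu(D'(\iota))+m$ for each instruction. Choose a rational $\lambda>1$ such that

$$\lambda^{1+\max\nu}\le\Gamma,\qquad\Lambda:=\lambda^{2M}\le\Gamma.$$

The *code* of a state $s$ and a number $c>-1$ is

$$Q(s,c)=q_*\lambda^{\nu(s)}\left(1+(\lambda-1)\Lambda^{-1-c}\right).\tag{12}$$

Codes of different states fill disjoint open subintervals of $(q_*,\Gamma q_*)$. A code therefore determines both $s$ and $c$.

We store $(s,c)$ in the descent ratio $q$ and take $a=\log_\Lambda Z$. Call iteration $k$ *legal* if the following three conditions hold.

- $|\rho_k-1|<Z_{k-1}^{-1/4}$.
- $q_{k-1}=Q(s,c)$, and some move $s\to s'$ has its guard satisfied at $c$ and $a=\log_\Lambda Z_{k-1}$.
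- For that move, the number $q_k^{FR}$ (for Charge) or $q_k^{DY}$ (for any other move) equals $Q(s',\hat c+\varepsilon)$. Here $\hat c$ is the new value of $c$ in Table 2, and $1<\Lambda^\varepsilon<1+Z_{k-1}^{-1/4}$.

Let $N_0$ be a large integer, to be fixed in the proof of Theorem 1, and put $Z_*=\Lambda^{N_0-1/2}$. The hybrid uses the first of the following cases that applies.

**Case I.** If $q_{k-1}<q_*$ and $l_k<l_*$, use DY.

**Case II.** If $Z_{k-1}<Z_*$, use FR when $q_k^{FR}<q_{k-1}<\Gamma^2q_k^{FR}$, and use DY otherwise.

**Case III.** If the iteration is legal, use FR for a Charge and DY for any other move.

**Case IV.** Otherwise use IR.

Case III is unambiguous because the guards of Charge and Finish are disjoint.

**Lemma 4.** *These cases define a switching hybrid that can be computed from the machine and $N_0$. It satisfies Eq. (6), and is unchanged by a common scaling or rotation of $g_k,g_{k-1},d_{k-1}$. Under exact line searches it coincides with DY. In Case III, if $Z_{k-1}\ge16$, it performs the indicated move with $\varepsilon>0$ and*

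$$\varepsilon+|\varepsilon'|\le C_1Z_{k-1}^{-1/4},\tag{13}$$

*where $C_1$ is computable from $\Lambda$.*

**Proof.** Put $w=\Lambda^{-c}$. The code is affine in $w$. The guards compare $w$ or $wZ_{k-1}$ with algebraic constants, and $\Lambda^{-\hat c}$ is one of $w/\Lambda,\ w,\ \Lambda w,\ 1,\ w^2$. By Tarski's theorem, all tests can be converted into integer polynomial sign conditions. They involve only the invariant ratios $q_{k-1},Z_{k-1},l_k,\rho_k$.

Whenever FR is selected, $0<q_{k-1}/q_k<\Gamma^2$. Eq. (6) now follows from Lemma 1. Under exact searches $l_k=0$ and $q_k=1$, so Case I always applies.

In Case III, $\tau_k=1$ except for a Charge, where

$$\tau_k=\frac{Q(D(\iota),c)}{Q(D'(\iota),c+\varepsilon)}\in[\lambda^m,\lambda^m\Lambda^\varepsilon].$$

Also $0<\tau_kl_k=1-1/q_k<1$ and $\lambda^{2m}=\Lambda^{m/M}$. Taking logarithms in the second identity of Eq. (8) gives Eq. (13). ∎

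## GLOBAL CONVERGENCE

We make the usual assumption.

**Assumption 1.**

I. The level set $\{x:f(x)\le f(x_0)\}$ is bounded.

II. The gradient of $f$ is Lipschitz continuous in a neighborhood of this set.

A run *fails* if $\inf_k\|g_k\|>0$. A method is *globally convergent in $R^n$* if it has no failing run for any $f$ and $x_0$ satisfying Assumption 1.

**Lemma 5.** *On a failing run of either class, under Assumption 1, the quantities $P_k$, $Z_k$ and $\|d_k\|$ tend to infinity. The equalities $\beta_k=0$ and $\beta_k=\beta_k^{IR}$ hold only finitely often, and $\tau_k>1$ holds infinitely often.*

**Proof.** The theorem of Zoutendijk (1970) gives $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ for descent directions and Wolfe steps. This means that $\sum_k1/P_k<\infty$. The three limits follow from Lemma 1.

The gradients are bounded, so for large $k$,

$$\beta_k^{IR}\|d_{k-1}\|\le\frac{\|g_k\|^2}{\|d_{k-1}\|-\|g_k\|}\longrightarrow0.$$

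Thus $\|d_k\|$ is bounded over the indices with $\beta_k\in\{0,\beta_k^{IR}\}$, and there are only finitely many such indices. Finally, $\tau_k\ge0$ in both classes. If $\tau_k\le1$ eventually, Eq. (8) gives $P_k=O(k)$, contradicting $\sum1/P_k<\infty$. ∎

The next lemma identifies the sequences that come from an objective function. Mascarenhas (2014) used Whitney's extension theorem for a similar purpose.

**Lemma 6.** *A sequence $(x_k,f_k,g_k)$ with $f_k\le f_0$ consists of points, values and gradients of a function satisfying Assumption 1 if and only if, for some $C\ge1$ and all $j,k$,*

$$\begin{gathered}\|x_k\|,\ |f_k|,\ \|g_k\|\le C,\qquad\|g_j-g_k\|\le C\|x_j-x_k\|,\\ |f_j-f_k-g_k^T(x_j-x_k)|\le C\|x_j-x_k\|^2.\end{gathered}\tag{14}$$

*Given Eq. (14), the gradient can be taken $c_nC$-Lipschitz on $R^n$, where $c_n$ depends only on $n$.*

**Proof.** For necessity, the level set is compact. The last inequality follows from Taylor's formula for nearby points and from boundedness for the other pairs.

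Conversely, the data extend continuously to the closure of $\{x_k\}$. Whitney's theorem (Stein, 1970, Chapter VI, Theorem 4) states that data satisfying these bounds on a closed set extend to a bounded $C^1$ function whose gradient has Lipschitz constant at most a dimensional constant times $C$. Add $\max\{0,\|x\|-C\}^2$ to make the level sets bounded. ∎

Our test problem is the quadratic

$$f(x)=\tfrac12x^TAx-e_1^Tx,\qquad A=\operatorname{tridiag}(-1,2,-1)\in R^{n_0\times n_0},\qquad x_0=0.\tag{15}$$

**Theorem 1.** *There is a dimension $n_0$, depending only on $\delta,\sigma,\eta$, for which the following holds. From every primitive recursive tree $T$ one can compute a switching hybrid with the properties in Lemma 4 such that:*

*(a) if $T$ has no infinite branch, the hybrid is globally convergent in every dimension;*

*(b) if $T$ has an infinite branch, the hybrid has a failing run on Eq. (15), and is not globally convergent in any dimension $n\ge2$.*

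*For each $n\ge2$, global convergence of switching hybrids in $R^n$ is $\Pi^1_1$-complete. So is the absence of a failing run on the single problem in Eq. (15).*

**Proof.** We use the hybrid of the machine in Lemma 2(a).

*Step 1: a failing run gives a branch.* By Lemma 5, a failing run eventually uses only Cases I and III. If Case I occurs at a late iteration, then $q_k<q_*$. This number is not a code, so Case I must occur again, and hence forever. Then $\tau_k=1$ eventually, contrary to Lemma 5.

All late iterations therefore use Case III. By Lemma 4 they form a one-sided trace. Lemmas 3 and 2(a) give an infinite branch of $T$. This proves (a), for any value of $N_0$.

*Step 2: the available steps on a quadratic.* Let the Hessian $A$ be positive definite, with condition number at most $\kappa$. For any $l\in(\delta,\sigma)$, the step-length

$$\alpha_k=\frac{(1-l)h_k}{d_k^TAd_k}$$

gives $l_{k+1}=l$, and in particular $g_{k+1}\ne0$. It lowers $f$ by $\alpha_kh_k(1+l)/2$, so Eq. (4) and Eq. (5) hold. Since $\|y_k\|\le\kappa h_k/\|d_k\|$,

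$$|\sqrt{\rho_{k+1}}-1|\le\kappa Z_k^{-1/2}.\tag{16}$$

By Eq. (11), we can give $q^{DY}_{k+1}$ any value in $[q_*,\Gamma^2q_*]$. When $q_k$ lies in this interval, we can do the same for $q^{FR}_{k+1}$ instead.

*Step 3: making $Z$ large.* Put $q^\circ=Q(U(i_0,0),0)$. A *cycle of height* $H\in(1,\Gamma]$ starts with $q=q^\circ$, or with the initial value $q_0=1$. Its first step is chosen so that $q^{DY}=Hq^\circ$, and its second so that $q^{FR}=q^\circ$.

Case I applies at neither step. At the first step $q^{FR}$ exceeds the current value of $q$. So, while $Z<Z_*$, Case II selects DY and then FR, and the values of $\tau$ are $1$ and $H$.

By Eq. (16), there is $B\ge1$, depending only on $\Gamma$, such that $Z_k\ge B\kappa^2/\Gamma$ implies $\rho_{k+1}\ge\Gamma^{-1/2}$. By Eq. (8), once $Z\ge B\kappa^2$ at the end of a cycle, each further cycle of height $\Gamma$ multiplies $Z$ by at least $\Gamma$. We reach this level on two objectives.

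For Eq. (15) we may take $\kappa=(n_0+1)^2$. The iterate $x_k$ lies in the span of $e_1,\dots,e_k$. The vector $v=(1,2,\dots,n_0)^T$ satisfies $Av=(n_0+1)e_{n_0}$. Hence, for $k<n_0$, we have $v^Tg_k=-1$ and $\|g_k\|^2\ge n_0^{-3}$. After $j$ cycles of height $\Gamma$, Eq. (8) gives $P_{2j}\ge\Gamma^{2j}$. Fix an odd $n_0$ such that

$$\Gamma^{n_0-1}n_0^{-3}\ge B(n_0+1)^4.$$

Then $Z_{n_0-1}\ge B\kappa^2$.

For an arbitrary $n\ge2$, keep this $\kappa$ and fix $\mu\in(0,1)$ with $\mu^{-2}\ge B\kappa^2$. Put $x_0=e_1-10e_2$ and

$$f(x)=\tfrac12\|x\|^2-\chi(x)(x_0+\mu e_2)^T(x-x_0).\tag{17}$$

Here $\chi$ is smooth, equals $1$ near $x_0$, and is supported in the unit ball about $x_0$. Assumption 1 holds, and $d_0=\mu e_2$. For $l\in(\delta,\sigma)$, the point $x_1=e_1-l\mu e_2$ satisfies Eq. (4) and gives $l_1=l$. The first cycle of height $\Gamma$ thus has $Z_1\ge\rho_1\ge\mu^{-2}$ and $Z_2\ge B\kappa^2$. From $x_1$ on, the steps of Step 2 decrease $\|x_k\|$, so the run sees only the quadratic $\frac12\|x\|^2$.

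In both examples, the values of $Z$ so far are bounded independently of $N_0$. They are therefore below $Z_*$ when $N_0$ is large.

*Step 4: reaching the initial configuration.* Put $E=2\log_\Lambda\Gamma\ge2$. A cycle of height $H$ that starts at a large value of $Z$ raises $a=\log_\Lambda Z$ by $2\log_\Lambda H+O(Z^{-1/2})$. Also, no step of a cycle on the quadratic multiplies $Z$ by more than $(1+\kappa)^2\Gamma^2+1$.

Continue with cycles of height $\Gamma$ until one ends with $a\ge N_0-2E-2$. For large $N_0$, the remaining distance $\Delta=N_0-a$ satisfies $E+1\le\Delta\le2E+2$. Hence $1\le\Delta/3\le E$. Perform three cycles of height $\Lambda^{\Delta/6}$.

Before the last step, $a\le N_0-1+o(1)$ as $N_0\to\infty$, so Case II applies throughout. After that step,

$$q=Q(U(i_0,0),0),\qquad|a-N_0|<\tfrac1{50},$$

provided that $N_0$ is large. We also require

$$Z_*>(3\kappa)^4,\qquad C_1\sum_{N\ge N_0}(3N+2)\Lambda^{-(N-1)/4}<\tfrac1{50}.\tag{18}$$

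All these estimates are explicit in $\Gamma,\Lambda,\kappa,\mu$. So an $N_0$ that works for both objectives can be computed from the machine. This completes the definition of the hybrid.

*Step 5: a branch gives a failing run.* Take a fair computation from $(i_0,N_0)$, with successive integers $N_0<N_1<\cdots$. We follow its moves in Table 2, using Step 2 to produce each required code. As long as $Z\ge Z_*$, Eq. (16) and Eq. (18) give $|\rho-1|\le3\kappa Z^{-1/2}<Z^{-1/4}$, which is the first condition for legality.

The positive errors $\varepsilon$ are ours to choose. By fairness, only finitely many moves precede the first marked Finish or separate two consecutive ones. In each such block, choose the errors so small that they are legal and that their accumulated effect, including all doublings, stays below $1/50$. After the first move, $c$ then exceeds its intended integer value by a number in $(0,1/50)$.

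By induction, using Eq. (13) and Eq. (18), $a$ stays within $2/50$ of its intended value. In particular, $a\ge N_j-2/50$ during round $j$. All guards therefore hold and $Z>Z_*$, so Case III performs every intended move.

Finally, Eq. (18) gives $\sum_k|\rho_k-1|<\infty$. Every $\rho_k$ is positive, so $\|g_k\|$ has a positive limit. This proves (b).

*Step 6: completeness.* Parts (a) and (b) prove $\Pi^1_1$-hardness. By Lemma 6, a failing run exists if and only if there are real sequences $(x_k,f_k,g_k,d_k,\alpha_k)$ and a number $C$ satisfying Algorithm 1, Eq. (14) and $\|g_k\|\ge1/C$. These form a computable list of semialgebraic conditions. The existence of a real sequence satisfying such a list is a $\Sigma^1_1$ statement, so its negation is $\Pi^1_1$. The same argument applies when $f$ is given by Eq. (15). ∎

The switching hybrids above are discontinuous, whereas IR is continuous. Continuity lowers the difficulty of the problem but does not make it decidable.

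**Theorem 2.** *For each $n\ge2$, global convergence of max–min hybrids in $R^n$ is $\Pi^0_2$-complete. Here the formulas are not required to be scale invariant.*

**Proof.** *Step 1: the upper bound.* For an integer $C\ge1$, a *$C$-record of length $j$* consists of values $(x_k,f_k,g_k,d_k)$ for $k\le j$, with step-lengths, that satisfy Algorithm 1, Eq. (14) and $\|g_k\|\ge1/C$. Its existence is decidable by Tarski's theorem.

Suppose that $C$-records of all lengths exist. Along a diagonal subsequence, each of $x_k,f_k,g_k$ converges. By Lemma 1, $h_k$ is bounded away from zero. Continuity of the formula then shows, by induction on $k$, that $d_k$ converges and that Eq. (3) holds in the limit. The step-lengths $\alpha_k=\|x_{k+1}-x_k\|/\|d_k\|$ also converge. Their limits are positive, since Eq. (5) and Eq. (14) give $\alpha_k\ge(1-\sigma)h_k/(C\|d_k\|^2)$.

By Lemma 6 the limit is a failing run. Conversely, a failing run gives $C$-records of all lengths for some $C$. Therefore

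$$\text{global convergence}\iff\forall C\ \exists j:\ \text{there is no $C$-record of length $j$}.\tag{19}$$

This is a $\Pi^0_2$ condition.

*Step 2: two registers that do not depend on $\beta_k$.* A continuous formula takes intermediate values between accepting a move and restarting. We need registers that such values cannot corrupt. Put

$$Y_k=\frac{\|d_{k-1}\|^2}{(g_k^Td_{k-1})^2},\qquad X_k=(\|g_k\|^2-1)Y_k.$$

If $\beta_k\ne0$ and $Y_k$ is defined, Eq. (3) gives

$$Y_k=\frac{\|d_k+g_k\|^2}{\big(g_k^T(d_k+g_k)\big)^2}.\tag{20}$$

Using Eq. (20) for the index $k-1$, we regard $X_{k-1},Y_{k-1},X_k,Y_k$ as rational functions of the data of iteration $k$. Take the machine of Lemma 2(b), and now encode its moves by $X=Q(s,c)$ and $Y=\Lambda^a$.

Let $\mathcal O\subset R^6$ consist of the data for which these four numbers are defined and encode a move whose guard holds and whose errors satisfy

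$$|\Lambda^\varepsilon-1|<Y_{k-1}^{-1/4},\qquad|\Lambda^{\varepsilon'}-1|<Y_{k-1}^{-1/4}.$$

This set is open and semialgebraic. Let $\mathcal K$ consist of the data such that:

- $1\le\|g_{k-1}\|^2\le2$, $q_{k-1}=q_*$ and $\delta\le l_k\le\sigma$;
- the four numbers encode a move with zero errors, and $0\le c\le a$ holds before and after it;
- $c=a$ for Choose, $c\ge1$ for Charge, and $c=0$ for Finish.

The first condition keeps the denominators away from zero. Hence $\mathcal K$ is a closed semialgebraic subset of $\mathcal O$.

Every open semialgebraic set is a finite union of finite intersections of sets $\{p>0\}$ with $p$ a polynomial (Bochnak et al., 1998, Theorem 2.7.2). Apply this over the real algebraic numbers. We obtain nonnegative max–min expressions $\Phi_0,\Phi_1$ in polynomials that are positive exactly on $\mathcal O$ and on $R^6\setminus\mathcal K$, respectively. They can be found by enumeration and Tarski's procedure. The function $\Phi=\Phi_0/(\Phi_0+\Phi_1)$ is defined everywhere, equals $1$ on $\mathcal K$, and vanishes outside $\mathcal O$. In Eq. (7) take

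$$\tau=\max\{\Phi,\ 2-Z_{k-1}\}\,\frac{l_*}{\max\{l_k,\ l_*/\Gamma\}}.\tag{21}$$

Since $Z_{k-1}\ge1$, we have $0\le\tau\le\Gamma$. So this is a max–min hybrid.

*Step 3: a failing run gives an infinite computation.* By Lemma 5, eventually $Z_{k-1}>2$ and $\beta_k\ne0$. All late data therefore lie in $\mathcal O$. By Eq. (20), the values of $X_k,Y_k$ used at iterations $k$ and $k+1$ agree. Also $Y_k=P_{k-1}/l_k^2\to\infty$. We obtain a trace, and Lemma 3 gives an infinite computation.

*Step 4: an infinite computation gives a failing run.* By passing to a tail, we may assume that the initial integer $N_0$ is as large as needed. Let $(X_k,Y_k)_{k\ge1}$ encode the moves of the computation without errors, starting from $c=0$ and $a=N_0$. Put $\omega_k=Y_k^{-1/2}$. Then

$$1\le\frac{Y_{k+1}}{Y_k}\le\Gamma^2,\qquad\sum_{k\ge1}\omega_k\le\sum_{N\ge N_0}(3N+2)\Lambda^{-N/2},$$

and the last sum tends to zero as $N_0\to\infty$.

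We work in a plane in $R^n$. Let $J$ be its rotation through a right angle, and write $u_k=d_k/\|d_k\|$. Choose $g_0$ with $\|g_0\|=\omega_1/l_*$. For $k\ge1$ set

$$g_k=-\omega_ku_{k-1}+\sqrt{1+(X_k-1)\omega_k^2}\;Ju_{k-1},\tag{22}$$

and let the hybrid determine $d_k$. This choice produces the prescribed $X_k$ and $Y_k$. It also gives $1\le\|g_k\|^2\le2$ and $l_k=\sqrt{P_{k-1}/Y_k}$.

We claim that $\tau_kl_k=l_*$ for all $k\ge1$. For $k=1$ this follows from $l_1=l_*$ and $Z_0=1$. If it holds for $k$, then $q_k=q_*$, and Eq. (8) gives

$$P_k=l_*^2Y_k+\frac{1-l_*^2}{\|g_k\|^2}.$$

Hence $l_*/\Gamma\le l_{k+1}\le\sigma$ when $N_0$ is large. The next data lie in $\mathcal K$, and Eq. (21) gives $\tau_{k+1}=l_*/l_{k+1}$. This proves the claim, together with Eq. (5).

For $k\ge1$ we now have $\|d_k\|\ge l_*/\omega_k$, and $d_k+g_k$ is a positive multiple of $d_{k-1}$. Therefore $\|u_k-u_{k-1}\|=O(\omega_k)$, with a constant independent of $N_0$. For large $N_0$ it follows that $u_0^Tu_k\ge1/2$ for all $k$. Put $\omega_0=1$. By Eq. (22), $\|g_{k+1}-g_k\|=O(\omega_k)$ for all $k\ge0$. Define

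$$x_0=0,\quad f_0=0,\qquad x_{k+1}=x_k+\omega_ku_k,\qquad f_{k+1}=f_k+\omega_kg_k^Tu_k.$$

These sequences are bounded and satisfy Eq. (4). For $i<j$, put $S=\sum_{k=i}^{j-1}\omega_k$. Then $\|x_j-x_i\|\ge S/2$, $\|g_j-g_i\|=O(S)$, and

$$f_j-f_i-g_i^T(x_j-x_i)=\sum_{k=i}^{j-1}\omega_k(g_k-g_i)^Tu_k=O(S^2).$$

The same estimate holds with $g_j$ in place of $g_i$. Thus Eq. (14) holds, and Lemma 6 gives a failing run.

By Lemma 2(b), the hybrid is globally convergent exactly when the Turing machine halts on every input. This proves $\Pi^0_2$-hardness. ∎

## CONSEQUENCES

The first consequence concerns convergence criteria.

**Corollary 1.** *Fix $n\ge2$. No arithmetical condition is necessary and sufficient for global convergence of switching hybrids in $R^n$. In particular, neither the convergent nor the nonconvergent ones can be listed by an algorithm. If ZFC set theory is consistent, one can construct a switching hybrid that is globally convergent, but whose convergence cannot be proved in ZFC.*

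**Proof.** The first two assertions follow from $\Pi^1_1$-completeness. For the third, let $T$ consist of the empty sequence and all sequences whose first entry codes a ZFC proof of a contradiction. This tree has no infinite branch exactly when ZFC is consistent. Theorem 1 is proved within ZFC, so a ZFC proof of convergence would yield a ZFC proof of consistency. Gödel's second incompleteness theorem excludes this. ∎

For example, the existence of a semialgebraic Lyapunov function satisfying a computably specified list of semialgebraic inequalities is an arithmetical condition. So is the absence of finite cycles of a computably specified semialgebraic kind. No finite Boolean combination of such conditions can characterize the convergent switching hybrids.

The second consequence concerns what a convergence theorem implies about efficiency.

**Corollary 2.** *Fix $n\ge2$. For each max–min hybrid that is globally convergent in $R^n$, the length of its $C$-records is bounded by a computable function of $C$. However, for every computable function $F$, some globally convergent max–min hybrid has $C$-records of length $F(C)$ for infinitely many $C$.*

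**Proof.** For the first assertion, search for the least $j$ in Eq. (19). If the second failed for some $F$, global convergence would be equivalent to the following condition: there is $C_0$ such that, for every $C\ge C_0$, no $C$-record of length $F(C)$ exists. This condition is $\Sigma^0_2$, which is impossible for a $\Pi^0_2$-complete problem. ∎

By Lemma 6, these records occur on objectives with $c_nC$-Lipschitz gradients. The iterates stay in a ball of radius $C$, and the gradient norm stays at least $1/C$ for $F(C)$ iterations. The function $F$ may, for instance, be Ackermann's function.

The proof of Theorem 1 also contains a simple failing hybrid. We have $\beta_k^{FR}>\beta_k^{DY}$ exactly when $q_k^{FR}<q_{k-1}$. So the cycles of height $\Gamma$ in Step 3, repeated forever, form a run of

$$\beta_k=\max\{\beta_k^{FR},\beta_k^{DY}\}.$$

Along this run $Z_k$ grows geometrically. By Eq. (16), the run fails on the quadratic in Eq. (15).

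## CONCLUSION

The inequality behind the convergence of the IR method marks a sharp boundary. With $\eta=0$, Eq. (6) guarantees convergence. With any positive $\eta$, global convergence under the strong Wolfe conditions with rational $0<\delta<\sigma<1/2$ is undecidable. It is $\Pi^1_1$-complete for hybrids that switch among FR, DY and IR, and $\Pi^0_2$-complete for continuous max–min hybrids. Complete convergence tests must therefore be confined to restricted families of formulas.

The results concern exact arithmetic and the standard notion of convergence, which allows every strong Wolfe step. The failing runs use specially chosen steps, and the constructed formulas are not meant for practical use. We have not settled the problem for a prescribed line search routine, or for formulas that are both continuous and scale invariant.

## REFERENCES

Abdullahi, I., Ahmad, R. 2017. Global convergence analysis of a new hybrid conjugate gradient method for unconstrained optimization problems. *Malaysian Journal of Fundamental and Applied Sciences, 13*.

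Al-Baali, M. 1985. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA Journal of Numerical Analysis, 5*, 121-124.

Ben-Amram, A. M. 2015. Mortality of iterated piecewise affine functions over the integers: decidability and complexity. *Computability, 4*, 19-56.

Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., Tsitsiklis, J. N. 2001. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science, 255*, 687-696.

Bochnak, J., Coste, M., Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Conway, J. H. 1972. Unpredictable iterations. *Proceedings of the 1972 Number Theory Conference*, University of Colorado, 49-52.

Dai, Y. H. 2011. Convergence analysis of nonlinear conjugate gradient methods. In *Optimization and Regularization for Computational Inverse Problems and Applications*. Springer.

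Dai, Y. H., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y. 2000. Convergence properties of nonlinear conjugate gradient methods. *SIAM Journal on Optimization, 10*, 345-358.

Dai, Y. H., Yuan, Y. 1999. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM Journal on Optimization, 10*, 177-182.

Dai, Y. H., Yuan, Y. 2001. An efficient hybrid conjugate gradient method for unconstrained optimization. *Annals of Operations Research, 103*, 33-47.

Diao, R. 2026. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

Fletcher, R., Reeves, C. M. 1964. Function minimization by conjugate gradients. *The Computer Journal, 7*, 149-154.

Gilbert, J. C., Nocedal, J. 1992. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization, 2*, 21-42.

Harel, D. 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM, 33*, 224-248.

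Hu, Y., Storey, C. 1991. Global convergence result for conjugate gradient methods. *Journal of Optimization Theory and Applications, 71*, 399-405.

Jian, J., Han, L., Jiang, X. 2015. A hybrid conjugate gradient method with descent property for unconstrained optimization. *Applied Mathematical Modelling, 39*, 1281-1290.

Kurtz, S. A., Simon, J. 2007. The undecidability of the generalized Collatz problem. *Lecture Notes in Computer Science, 4484*, 542-553.

Liu, B., Wang, Z., Wen, Z., Yuan, Y., Zhang, L. 2026. On the nonconvergence of the DFP method. arXiv:2608.21708.

Mascarenhas, W. F. 2014. The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming, 147*, 253-276.

Meyer, A. R., Ritchie, D. M. 1967. The complexity of loop programs. *Proceedings of the 22nd ACM National Conference*, 465-469.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

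Powell, M. J. D. 1984. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Mathematics, 1066*, 122-141.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Stein, E. M. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Touati-Ahmed, D., Storey, C. 1990. Efficient hybrid conjugate gradient techniques. *Journal of Optimization Theory and Applications, 64*, 379-397.

Zoutendijk, G. 1970. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*. North-Holland, 37-86.
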